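\documentclass[a4paper,10pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\prob}{\mathsf{prob}}
\newcommand{\sini}{s_{\mathrm{in}}}
\newcommand{\qini}{q_{\mathrm{in}}}
\newcommand{\hub}{\mathsf{hub}}

\begin{document}

\title{Acceptance Probabilities of CTMC-Paths on Nondeterministic Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that a path of a finite continuous-time Markov chain (CTMC) with rational data is accepted by a nondeterministic timed automaton without silent moves, with no bound on time. Under finite acceptance, we approximate this probability to any additive error in exponential space, for any number of clocks. For unary constants and rates at most one, separating probability at least $4/5$ from probability at most $1/5$ is polynomial-time Turing equivalent to an approximate counting problem for succinct circuits, and hence NEXP-hard. Under B\"uchi acceptance the probability is always a computable real, yet no algorithm tells $0$ from $1$, even for a fixed two-clock automaton. Positive and almost-sure B\"uchi acceptance are $\Pi^0_1$-complete. Both become decidable, and approximation becomes possible, for one-clock automata and for multi-clock automata with a given bound on their ambiguity.
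\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMCs) are a standard model for the performance and reliability of real-time systems, and much work deals with checking them against timed requirements~\cite{BHHK}. When the requirement is a timed automaton~\cite{AD}, the quantity of interest is the probability that the automaton accepts a random path. Many requirements call for nondeterminism. An example is ``the server is down exactly one time unit after some request''. A nondeterministic timed automaton (NTA) guesses the request and uses one clock, whereas a deterministic observer has to remember the ages of arbitrarily many requests.

The deterministic case (DTA) was initiated by Donatelli \emph{et al.}~\cite{DHS} for one clock. Chen \emph{et al.}~\cite{CHKM} described the acceptance probability for several clocks by integral equations, and Barbot \emph{et al.}~\cite{BCHKM} implemented numerical methods. Fu~\cite{Fu} gave an approximation algorithm with an error bound for multi-clock DTA under finite and Muller acceptance, and left NTA as an open problem. Time-bounded verification is treated in~\cite{CDKM,FKLXZ}. For probabilistic timed automata, verification against NTA is undecidable~\cite{FLLZ}, but there the delays are chosen by a scheduler and not by chance. To our knowledge, the time-unbounded problem for CTMCs and NTA has remained open. The obstacle is that NTA cannot be determinized and have an undecidable universality problem~\cite{AD}, so the product construction used for DTA is unavailable.

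We settle the computability of this problem. The answer depends on the acceptance condition.
\begin{itemize}\itemsep0pt
\item Under \emph{finite acceptance}, the probability can be approximated for every NTA in exponential space, with all numbers and the additive error written in binary (Theorem~\ref{thm:approx}). The running time is thus doubly exponential, like the grid size that the error bound of~\cite{Fu} prescribes for DTA.
\item For rates at most $1$ and unary constants, the gap version of this problem is polynomial-time Turing equivalent to approximately comparing two counts given by a succinct circuit, and so is NEXP-hard. For some fixed one-clock NTA it is equivalent to the same comparison for ordinary circuits, and so is NP-hard in the CTMC alone (Theorem~\ref{thm:complexity}).
\item Under \emph{B\"uchi acceptance}, approximation is impossible for a fixed two-clock NTA (Theorem~\ref{thm:undec}), although each single probability is a computable real. Positive and almost-sure acceptance are $\Pi^0_1$-complete, while universality is $\Pi^1_1$-hard~\cite{AD}.
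\item Approximation and both qualitative problems are solvable for B\"uchi NTA with one clock, and for B\"uchi NTA with any number of clocks and a given bound on the number of accepting runs per word (Theorem~\ref{thm:classes}). For one clock the complexity is not primitive recursive (Proposition~\ref{prop:lossy}). Universality is undecidable already in this case~\cite{ADOW,LW}.
\end{itemize}

Our starting point is that a CTMC keeps making pauses longer than every constant of the automaton. This fact was used for reactive stochastic timed automata in~\cite{STA,BBBC}. For an NTA, such a pause makes all runs forget their clocks simultaneously, so the subset construction returns to a finite state space. We obtain a finite Markov chain whose transition probabilities are computable but whose graph is not. Finite acceptance does not need the graph, and B\"uchi acceptance does. For the lower bounds we encode computations by open sets of timed words, an idea due to Henzinger and Raskin~\cite{HR}, and in addition control the probability of each encoding.

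Section~2 fixes the notation. Section~3 constructs the finite chain, and Section~4 develops the tools to handle it. Sections~5 and~6 give the algorithms for finite and B\"uchi acceptance. Section~7 proves the lower bounds, and Section~8 lists open questions.

\section{Preliminaries}

\subsection{Continuous-Time Markov Chains}

\begin{definition}
A \emph{CTMC} $\mathcal{M}=(S,\Sigma,\mathbf{P},\lambda,\mathcal{L},\sini)$ consists of a finite state set $S$, a finite alphabet $\Sigma$, a rational stochastic matrix $\mathbf{P}$ on $S$, rates $\lambda:S\to\mathbb{Q}_{>0}$, a labelling $\mathcal{L}:S\to\Sigma$ and an initial state $\sini$.
\end{definition}

In a random path $s_0t_0s_1t_1\dots$, the states follow $\mathbf{P}$ from $s_0=\sini$. Given the states, the delays $t_n$ are independent and exponentially distributed with rates $\lambda(s_n)$. The \emph{timed word} of the path is the sequence of \emph{letters} $(\mathcal{L}(s_n),t_n)$. A \emph{state sequence} $s_0\dots s_\ell$ satisfies $\mathbf{P}(s_i,s_{i+1})>0$ for all $i<\ell$. It \emph{produces} every finite timed word with the symbols $\mathcal{L}(s_0)\dots\mathcal{L}(s_\ell)$. We write $\lambda_{\min},\lambda_{\max}$ for the extreme rates and $p_{\min}$ for the least positive entry of $\mathbf{P}$.

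\subsection{Nondeterministic Timed Automata}

\begin{definition}\cite{AD}
An \emph{NTA} $\mathcal{A}=(Q,\Sigma,\mathcal{X},\Delta,\qini,F)$ has finite sets of locations $Q$ and clocks $\mathcal{X}$, an initial location $\qini$, final locations $F\subseteq Q$, and a finite set $\Delta$ of \emph{rules} $(q,a,g,X,q')$. Here $X\subseteq\mathcal{X}$, and the guard $g$ is a conjunction of constraints $x\bowtie c$ with $x\in\mathcal{X}$, $c\in\mathbb{N}_0$ and ${\bowtie}\in\{<,\le,\ge,>\}$.
\end{definition}

In location $q$ with valuation $\eta$, this rule can read $(a,t)$ if $\eta+t$ satisfies $g$. It leads to $q'$ with valuation $(\eta+t)[X:=0]$. A \emph{run} is a sequence of rules that read successive letters. Start from $\qini$ with all clocks zero. An infinite timed word is accepted under \emph{finite acceptance} if a run on some prefix reaches $F$. It is accepted under \emph{B\"uchi acceptance} if some run visits $F$ infinitely often. We write $\prob$ for the probability that the timed word of a path of $\mathcal{M}$ is accepted. A B\"uchi NTA is \emph{$d$-ambiguous} if it has at most $d$ accepting runs on every timed word.

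Let $k=|\mathcal{X}|\ge1$, let $T\ge1$ be the least positive integer bounding the constants of $\mathcal{A}$, and put $\Lambda=\lambda_{\max}(T+1)$. Region equivalence with bound $T$ has at most $k!\,2^k(2T+2)^k$ classes. From equivalent valuations the same sequences of rules can be executed, each rule being taken in the same region~\cite{AD}.

In Sections~3--6 we use two conventions, which change neither $\prob$ nor $k$. First, under finite acceptance, we replace the rules leaving final locations by an unguarded self-loop for each symbol. Finite acceptance then becomes a special case of B\"uchi acceptance. Second, we prepend a fresh initial state with the rate of the old one, and a fresh non-final initial location that reads any letter and resets all clocks. This preserves $d$-ambiguity. The first delay is now irrelevant, and \emph{we always set $t_0=T+1$}, also when $\mathcal{M}$ is started in another state.

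\section{Measurability and The Profile Chain}

In this section we replace the timed path by a path of a finite Markov chain. A letter is \emph{long} if its delay exceeds $T$, and \emph{short} otherwise. When a long letter is read, all clocks exceed $T$. Hence the runs on a word that begins with a long letter depend neither on the initial valuation nor on the exact values of the long delays.

\begin{definition}
A \emph{segment} of length $\ell\ge0$ is a word $w=(a_0,T+1)(a_1,t_1)\dots(a_\ell,t_\ell)$ with $t_1,\dots,t_\ell\le T$. Its \emph{profile} is the following matrix $\rho\in\{0,1,2\}^{Q\times Q}$. The entry $\rho(p,q)$ is $0$ if $w$ has no run from $p$ to $q$, it is $2$ if some such run enters $F$, and it is $1$ otherwise. A sequence of profiles $\rho_1\rho_2\dots$ is \emph{accepting from} $q_0$ if there are locations $q_1,q_2,\dots$ such that $\rho_n(q_{n-1},q_n)$ is always positive and infinitely often $2$.
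\end{definition}

Cut a path before every long letter and replace the long delays by $T+1$. Let $\rho_n$ be the profile of the $n$-th segment, and let $u_{n-1}$ be the state in which that segment begins. Define
\begin{equation}\label{eq:mu}
\mu(s,\rho,u)=\sum_{\ell\ge0}\ \sum_{s=s_0,\dots,s_{\ell+1}=u}e^{-\lambda(u)T}\prod_{i=0}^{\ell}\mathbf{P}(s_i,s_{i+1})\int\prod_{i=1}^{\ell}\lambda(s_i)e^{-\lambda(s_i)t_i}\,\mathrm{d}\mathbf{t}\,,
\end{equation}
where the integral ranges over those $\mathbf{t}\in[0,T]^\ell$ for which the segment produced by $s_0\dots s_\ell$ has profile $\rho$. This domain is a Boolean combination of finitely many half-spaces. The \emph{support} $\Gamma$ is the graph on $S$ that has an edge $(s,\rho,u)$ whenever $\mu(s,\rho,u)>0$.

\begin{theorem}\label{thm:chain}
Almost every path has infinitely many long letters. Such a path is accepted iff $\rho_1\rho_2\dots$ is accepting from $\qini$. The sequence $u_0\rho_1u_1\rho_2\dots$ is a finite Markov chain with transition probabilities $\mu$. The set of accepted paths is measurable in the completed probability space.
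\end{theorem}
\begin{proof}
Given the past, each letter is long with probability at least $e^{-\Lambda}$, which proves the first claim. Runs on a segment do not depend on the initial valuation. So runs on consecutive segments can be concatenated whenever their locations match, which proves the second claim.

The density of a path prefix is a product over its positions. Integrating out a long delay in state $u$ gives the factor $e^{-\lambda(u)T}$, which we attach to the preceding segment. The probability of $u_0\rho_1\dots\rho_nu_n$ then factors into $\prod_i\mu(u_{i-1},\rho_i,u_i)$. Finally, the accepting profile sequences form an $\omega$-regular set, which is Borel~\cite{McN}.
\end{proof}

We call this chain the \emph{profile chain}. For $P\subseteq Q$, let $P\rho=\{q\mid\rho(p,q)>0\text{ for some }p\in P\}$. Let $h(s,P)$ be the probability that the profile sequence from $s$ is accepting from some location in $P$. Put $P_0=\{\qini\}$ and $P_n=P_{n-1}\rho_n$. By Theorem~\ref{thm:chain}, $h(u_n,P_n)$ is the conditional probability of acceptance given the first $n$ steps of the profile chain.

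\section{Generic Words, Short Runs and Sampling}

This section provides finite descriptions of the profile chain. Lemmas~\ref{lem:volume} and~\ref{lem:short} play the role that wide paths play in~\cite{BKKKR,Fu}.

\subsection{Generic Words}

Consider a word $(a_0,T+1)(a_1,t_1)\dots(a_\ell,t_\ell)$ of length $\ell$, not necessarily a segment. Put $\tau_i=t_1+\dots+t_i$, with $\tau_0=0$. The word is \emph{generic} if no difference $\tau_j-\tau_i$ with $i<j$ is an integer. Almost every path has only generic prefixes. Two generic words are \emph{similar} if they have the same symbols and their differences have the same integer parts. Every tested clock value is such a difference or exceeds $T$, so similar words have the same runs.

\begin{lemma}\label{lem:volume}
Let $s_0\dots s_\ell$ produce a generic word $w$ with $t_1,\dots,t_\ell<T+1$. With probability at least $(p_{\min}\lambda_{\min}e^{-\Lambda})^\ell/\ell!$, a path from $s_0$ begins with these states and with a word similar to $w$.
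\end{lemma}
\begin{proof}
Vary $\tau_1,\dots,\tau_\ell$ while keeping their integer parts and the order of their fractional parts. The resulting words are similar to $w$ and form a simplex of volume $1/\ell!$. The change of variables from $\tau$ to $t$ has determinant $1$. All delays stay below $T+1$, so each step contributes at least $p_{\min}\lambda_{\min}e^{-\Lambda}$ to the density.
\end{proof}

A \emph{witness} for $(s,\rho,u)$ is a generic segment with profile $\rho$ that is produced by a state sequence $s=s_0,\dots,s_\ell$ with $\mathbf{P}(s_\ell,u)>0$.

\begin{corollary}\label{cor:witness}
A triple is an edge of $\Gamma$ iff it has a witness. The existence of a witness of a given length is decidable. Hence the edges of $\Gamma$ can be recursively enumerated from $\mathcal{M}$ and $\mathcal{A}$.
\end{corollary}
\begin{proof}
Use~\eqref{eq:mu} and Lemma~\ref{lem:volume}. Every generic segment of length $\ell$ is similar to one whose delays are multiples of $1/(\ell+1)$, and there are finitely many of those.
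\end{proof}

\subsection{Short Runs}

Put $K=2\,|S|\,|Q|\,(k+1)!\,2^{k+1}(2T+2)^{k+1}$.

\begin{lemma}\label{lem:short}
Suppose that a generic word is produced by a state sequence from $s$ to $s'$ and has a run from $p$ to $q$. Then the same holds for a generic word of length $\ell<K$ with $t_1,\dots,t_\ell<T+1$. If the given word is a segment, so is the new one. If the given run enters $F$, so does the new one.
\end{lemma}
\begin{proof}
Add a clock that is reset by every rule. By genericity, no clock has a value in $\{0,\dots,T\}$ at a moment when a rule is taken. After each letter, record the state that produced it, the location, whether $F$ has been entered, and the region. There are at most $K$ possible records.

If a record repeats, delete the part in between and replay the remaining rules, each in the same region as before. Tested values still avoid $\{0,\dots,T\}$, and the extra clock keeps short letters short. Eventually at most $K$ letters remain. Replace each long delay other than $t_0$ by $T+\frac12$. As all tested values avoid $\{0,\dots,T\}$, the run survives small changes of the delays, and a suitable small change makes the word generic.
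\end{proof}

Let $\mathcal{G}$ be the graph on $S\times Q$ with an edge $(s,p)\to(u,q)$ if $\rho(p,q)>0$ for some edge $(s,\rho,u)$ of $\Gamma$. The edge is \emph{marked} if $\rho(p,q)=2$ for some such $\rho$. By Corollary~\ref{cor:witness} and Lemma~\ref{lem:short}, witnesses of length below $K$ account for all edges and marks. This gives the following.

\begin{corollary}\label{cor:G}
The marked graph $\mathcal{G}$ is computable.
\end{corollary}

\subsection{Sampling}

Let $N$ be the size of the input in binary.

\begin{lemma}\label{lem:sample}
Given $s$ and $\delta\in(0,\frac12)$, an algorithm using fair coins outputs a pair $(\rho,u)$ whose law is within total variation distance $\delta$ of $\mu(s,\cdot,\cdot)$. For some $m=O(\Lambda+\log(1/\delta))$, its space is polynomial in $N$ and $m^k$, and its worst-case time is polynomial in $N$, $m^k$ and $e^\Lambda$.
\end{lemma}
\begin{proof}
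Choose an integer $L\ge e^\Lambda\ln(4/\delta)$ and an integer $m\ge\max\{2e\Lambda,\log_2(4L/\delta)\}$, each within a constant factor of its bound. Choose a power of two $\xi<1/L$ with $2L^3\xi\Lambda\le\delta/4$ and $\log(1/\xi)=O(m)$. Simulate at most $L$ steps of $\mathcal{M}$ from $s$ by inverse transform sampling, reading $O(N+m)$ bits of each uniform variable. Compare this with the exact path obtained from the same variables. Each of the following events has probability at most $\delta/4$.
\begin{enumerate}\itemsep0pt
\item A simulated state is wrong, or a simulated delay is off by more than $\xi$. This needs a uniform variable to fall very close to $0$ or to one of $|S|$ thresholds, and $O(N+m)$ bits make that sufficiently unlikely.
\item All of $t_1,\dots,t_L$ are short. The probability is at most $(1-e^{-\Lambda})^L$.
\item Some $m$ consecutive delays have sum at most $T+1$. The probability is at most $L\Lambda^m/m!\le L2^{-m}$.
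\item Some sum of consecutive delays is within $L\xi$ of $\{0,\dots,T\}$. Each of the at most $L^2$ sums has density at most $\lambda_{\max}$, so the probability is at most $2L^3\xi\Lambda$.
\end{enumerate}
Outside these events, the simulated and the exact first segment have the same profile and the same next state.

We compute the profile on the fly. For each run we keep its first location, its current location, whether it has entered $F$, and its valuation, with values above $T$ replaced by $\top$. Outside events 1 and 3, every clock value other than $\top$ is the age of one of the last $m$ letters. So there are at most $2|Q|^2(m+1)^k$ distinct tuples at any time. If this bound or the step limit is exceeded, the algorithm stops with an arbitrary output.
\end{proof}

\section{Approximation under Finite Acceptance}

Throughout this section the acceptance condition is finite. The input includes a rational $\epsilon\in(0,1)$, whose size counts towards $N$. Put $Z=(N+K+\Lambda)^k$, which is at most $2^{N^{O(1)}}$. We begin with a quantitative form of decisiveness in the sense of~\cite{ABM}.

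\begin{proposition}\label{prop:horizon}
One can compute an integer $H$, with $\log H$ polynomial in $N+K+\Lambda$, such that $\prob-\epsilon/4\le\Pr[P_H\cap F\ne\emptyset]\le\prob$.
\end{proposition}
\begin{proof}
Let $\gamma=(p_{\min}\lambda_{\min}e^{-\Lambda})^K/K!$, and note that $p_{\min}\lambda_{\min}e^{-\Lambda}\le1$. If $h(s,P)>0$, then some generic word produced from $s$ has a run from $P$ to $F$. By Lemmas~\ref{lem:short} and~\ref{lem:volume}, with probability at least $\gamma$ some run from $P$ reaches $F$ within $K$ letters, and so within $K$ segments.

Call step $n$ \emph{undecided} if $P_n\cap F=\emptyset$ and $h(u_n,P_n)>0$. Once $P_n$ meets $F$ it does so forever, and once $h(u_n,P_n)=0$ it almost surely stays $0$. Hence step $jK$ is undecided with probability at most $(1-\gamma)^j$. Almost every accepted path with $P_H\cap F=\emptyset$ is undecided at step $H$. So any $H\ge K\lceil\gamma^{-1}\ln(4/\epsilon)\rceil$ works.
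\end{proof}

\begin{theorem}\label{thm:approx}
Under finite acceptance, a rational number within $\epsilon$ of $\prob$ can be computed in space polynomial in $Z$. This is exponential space in general. It is polynomial space if $k$ is fixed and $T$ and $\lambda_{\max}$ are polynomially bounded.
\end{theorem}
\begin{proof}
Simulate $(u_n,P_n)$ for $H$ steps using Lemma~\ref{lem:sample} with $\delta=\epsilon/(4H)$, and accept iff $P_H$ meets $F$. Here $m$ is polynomial in $N+K+\Lambda$. So this is a probabilistic machine that always halts and uses space $\sigma=Z^{O(1)}$. By Proposition~\ref{prop:horizon}, its acceptance probability is within $\epsilon/2$ of $\prob$. That probability is an entry of a $2^{O(\sigma)}$-th power of the machine's transition matrix, whose dimension is $2^{O(\sigma)}$. Its binary digits can therefore be computed deterministically in space $O(\sigma^2)$~\cite{BCP}.
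\end{proof}

The horizon $H$ can be doubly exponential, although the chain $(u_n,P_n)$ has only $|S|\,2^{|Q|}$ states. The next algorithm samples once per state instead of once per step.

It uses the forest formula~\cite[Ch.~6, Lemma~3.3]{FW}, which can be stated as follows. Take a finite Markov chain in which every state can reach one of two absorbing states $0$ and $1$. For every other state, draw one successor independently according to the transition probabilities. Conditioned on the drawn arrows containing no cycle (loops count as cycles), the probability that they lead from $v$ to $1$ equals the probability that the chain from $v$ is absorbed in $1$.

\begin{theorem}\label{thm:count}
Under finite acceptance, there is an algorithm using fair coins, with output $o\in\{0,1,\bot\}$ and worst-case time polynomial in $Z$, $2^{|Q|}$ and $e^\Lambda$, such that $\Pr[o\ne\bot]>0$ and
\[
\bigl|\Pr[o=1\mid o\ne\bot]-\prob\bigr|\le\epsilon\,.
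\]
\end{theorem}
\begin{proof}
Let $\beta$ be the power of two in $(\epsilon/(8H),\epsilon/(4H)]$. Define a chain with absorbing states $0,1$ and further states $(s,P)$, where $P\cap F=\emptyset$. From $(s,P)$ it moves to $0$ with probability $\beta$. Otherwise it draws $(\rho,u)$ by Lemma~\ref{lem:sample} with $\delta=\epsilon\beta/2$. It then moves to $1$ if $P\rho$ meets $F$, and to $(u,P\rho)$ if not.

With exact samples, the probability of absorption in $1$ from $(\sini,\{\qini\})$ would lie between $\prob-\epsilon/4-\beta H$ and $\prob$. The expected number of samples is at most $1/\beta$. By coupling, inexact sampling changes this probability by at most $\delta/\beta=\epsilon/2$. So it is within $\epsilon$ of $\prob$.

The algorithm draws one successor for each state $(s,P)$. It outputs $\bot$ if the arrows contain a cycle, and otherwise the absorbing state reached from $(\sini,\{\qini\})$. With positive probability all arrows point to $0$, so $\Pr[o\ne\bot]>0$. The forest formula gives the claim.
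\end{proof}

\section{B\"uchi Acceptance}

The algorithms above never use the support $\Gamma$. For B\"uchi acceptance it is the missing piece of information.

\begin{proposition}\label{prop:support}
Given $\mathcal{M}$, a B\"uchi NTA $\mathcal{A}$ and $\Gamma$, one can decide whether $\prob>0$ and whether $\prob=1$, and one can approximate $\prob$ to any additive error. In particular, $\prob$ is always a computable real.
\end{proposition}
\begin{proof}
Build a deterministic Muller automaton for the profile sequences accepting from $\qini$~\cite{McN}, and take its product with the profile chain. The graph of this finite chain is determined by $\Gamma$. Now $\prob$ is the probability of reaching an accepting bottom component, so the graph decides both qualitative questions~\cite[Ch.~10]{BK}. After the states with value $0$ or $1$ are removed, the remaining values solve a nonsingular linear system whose coefficients are integer combinations of $1$ and values of $\mu$. These can be computed to any precision by enumerating the coins in Lemma~\ref{lem:sample}. Cramer's rule then approximates the solution. The last claim holds because $\Gamma$ is a finite object.
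\end{proof}

\subsection{One Clock and Bounded Ambiguity}

We use two known results.
\begin{itemize}\itemsep0pt
\item Emptiness is decidable for Boolean combinations of finite-word languages of one-clock NTA~\cite[Propositions~1 and~2, Theorem~2]{LW}.
\item Let the automorphism group of a countable dense order without endpoints act on a set $Y$ with $r$ orbits. Suppose that each element of $Y$ is fixed by the pointwise stabilizer of some set of at most $n$ points. In the rational vector space $\mathrm{Lin}\,Y$ with basis $Y$, every chain of invariant subspaces then has at most $r\,(n+1)!$ strict inclusions~\cite[Lemma~IV.8]{BKM}.
\end{itemize}
Our use of the second result adapts the equivalence test for weighted register automata in~\cite{BKM} to generic timed words. For Markov chains and untimed unambiguous automata, see~\cite{BKKMW}.

\begin{theorem}\label{thm:classes}
One can decide whether $\prob>0$ and whether $\prob=1$, and approximate $\prob$ to any additive error, for
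\begin{enumerate}\itemsep0pt
\item B\"uchi NTA with one clock, and
\item $d$-ambiguous B\"uchi NTA with any number of clocks, where $d$ is given.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix $(s,\rho,u)$. In the definition of a witness, allow any long first delay, and weaken genericity to $\tau_j-\tau_i\notin\{0,\dots,T\}$ for $i<j$. By a small perturbation, such a word exists iff a witness does. A one-clock NTA can guess a violation of the weakened condition. The conditions on the delays, the state sequence and the profile are also Boolean combinations of one-clock languages. So $\Gamma$ is computable, and Proposition~\ref{prop:support} applies.

(2) Call a location $q$ \emph{useful} if some vertex $(s,q)$ lies on a path of $\mathcal{G}$ from $(\sini,\qini)$ with infinitely many marked edges. This is decidable by Corollary~\ref{cor:G}. If $\qini$ is not useful then $\prob=0$. Otherwise, note that along a path of $\Gamma$ only useful locations can contribute to acceptance. We may therefore restrict all profiles to useful rows and columns. The proof of Proposition~\ref{prop:support} applies unchanged to the restricted profiles, so it suffices to bound the length of a shortest witness for a restricted triple $(s,\rho,u)$.

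If $p$ and $q$ are useful, every segment has at most $d$ runs from $p$ to $q$. Otherwise, prepend segments that lead from $\qini$ to $p$ and append segments that are accepted from $q$. The resulting word would have more than $d$ accepting runs.

\emph{A linear representation.} Let $Y$ consist of a symbol $*$ and all tuples $(p,q,b,\eta)$ with $p,q\in Q$, $b\in\{0,1\}$ and $\eta\in((\mathbb{Q}\cap[0,T])\cup\{\top\})^k$. Let $w$ be a segment with rational delays. Each run on $w$ gives a tuple as in Lemma~\ref{lem:sample}. Let $v(w)\in\mathrm{Lin}\,Y$ be $*$ plus the sum of these tuples over all runs. Let $\chi(w)\in\mathrm{Lin}\,S$ be the sum of $s_{\ell+1}$ over all state sequences $s=s_0,\dots,s_{\ell+1}$ such that $s_0\dots s_\ell$ produces $w$. Put $D=2d|Q|^2$ and
\[
V(w)=\chi(w)\otimes v(w)^{\otimes D}\in\mathrm{Lin}(S\times Y^D)\,.
\]
For each short rational letter $(a,t)$ there is a linear map $M_{a,t}$ with $V(w\,(a,t))=M_{a,t}V(w)$ for all $w$.

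The constant $1$ is a linear function of $v(w)$, and so is the number of runs with given $(p,q,b)$. For useful $p,q$ these numbers lie in $\{0,\dots,d\}$, and they determine the restricted profile. By interpolation, the indicator of the profile $\rho$ is a polynomial of degree at most $D$ in them. Multiply it by the coefficient of $u$ in $\chi(w)$. We get a linear functional $\varphi$ such that a generic rational segment $w$ is a witness iff $\varphi(V(w))\ne0$.

\emph{Symmetry.} Let $G$ be the group of increasing bijections $g$ of $\mathbb{Q}$ with $g(0)=0$ and $g(x+1)=g(x)+1$. It is the automorphism group of the order $\mathbb{Q}\cap(0,1)$. It acts on $S\times Y^D$ through the clock values, with a computable finite number $r$ of orbits. Each element involves at most $kD$ fractional parts. The group also acts on rational segments, through the \emph{ages} $\tau_\ell-\tau_i$ for $0\le i\le\ell$. Every $g$ preserves the comparisons $x-y\bowtie c$ with integer $c$. So for generic $w$, the segment $gw$ is similar to $w$, and $V(gw)=gV(w)$.

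Let $E_j$ be the span of the vectors $V(w)$ for generic rational segments of length at most $j$. These spaces are invariant, so $E_j=E_{j+1}$ for some $j\le r\,(kD+1)!$.

\emph{Stabilization.} We show that $E_j=E_{j+1}$ implies $E_{j+1}=E_{j+2}$. Let $w\,(a,t)$ be a generic rational segment of length $j+2$. Write $V(w)=\sum_ic_iV(w_i)$ with generic rational segments $w_i$ of length at most $j$. The words $w_i\,(a,t)$ need not be generic, so we first move them.

Let $x$ be the fractional part of $-t$. A generic segment stays generic after appending $(a,t)$ iff none of its ages has fractional part $x$. This holds for $w$, and in particular $x\ne0$. Among the $g\in G$ that fix the ages of $w$, the point $g^{-1}(x)$ ranges over all rationals in a neighbourhood of $x$. Choose $g$ so that this point is not the fractional part of an age of any $w_i$. Then every $(gw_i)(a,t)$ is generic, and $V(w)=gV(w)=\sum_ic_iV(gw_i)$. Applying $M_{a,t}$ gives $V(w\,(a,t))\in E_{j+1}$.

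Hence $E_j$ contains $V(w)$ for every generic rational segment $w$. If a witness exists, then a rational one exists and $\varphi$ does not vanish on $E_j$. So there is a witness of length at most $r\,(kD+1)!$.
\end{proof}

\subsection{The Qualitative Problems in General}

The next proof uses a criterion in the style of Courcoubetis and Yannakakis~\cite{CY}. Its failure can be certified by an enumeration of $\Gamma$.

\begin{theorem}\label{thm:pi}
For arbitrary B\"uchi NTA, the problems $\prob>0$ and $\prob=1$ are in $\Pi^0_1$.
\end{theorem}
\begin{proof}
Let $C$ be a strongly connected component of $\mathcal{G}$. A \emph{lift} to $C$ of a path $u_0\rho_1\dots\rho_nu_n$ of $\Gamma$ is a sequence of vertices $(u_i,q_i)\in C$ with $\rho_i(q_{i-1},q_i)>0$. Call $C$ \emph{good} if it contains a marked edge and every finite path of $\Gamma$ from a state occurring in $C$ has a lift to $C$. By Corollaries~\ref{cor:witness} and~\ref{cor:G}, goodness is a $\Pi^0_1$ property. We claim that $h(s,\{q\})>0$ iff $(s,q)$ can reach a good component.

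``$\Rightarrow$'': Almost surely the profile chain enters a bottom component of $\Gamma$ and traverses each of its finite paths infinitely often. Some such path is accepting from $q$. The corresponding path of $\mathcal{G}$ eventually stays in one component $C$, which contains a marked edge. All states occurring in $C$ belong to the bottom component, so $C$ is good.

``$\Leftarrow$'': Let $C$ be good and let $u$ occur in $C$. Paths from $u$ stay among the states of $C$, and all of these can reach $u$. So the chain from $u$ almost surely returns to $u$ infinitely often. For a nonempty cycle $x$ of $\Gamma$ at $u$, define a matrix $[x]$ indexed by $\{p\mid(u,p)\in C\}$. Its $(p,p')$ entry is $0$ if $x$ has no lift from $p$ to $p'$, it is $2$ if some such lift uses an entry $2$, and it is $1$ otherwise. Under concatenation these matrices form a finite semigroup $\mathcal{S}$. By goodness, $\mathcal{S}$ does not contain the zero matrix.

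Let $e=[y]$ be an idempotent in the minimal ideal of $\mathcal{S}$, so that $e\mathcal{S}e$ is a group with identity $e$. All powers of $e$ equal $e\ne0$, hence $e(p,p)>0$ for some $p$. Since $C$ is strongly connected and has a marked edge, $[x](p,p)=2$ for some cycle $x$. Some positive power of $e[x]e$ equals $e$, so $e(p,p)=2$.

With positive probability the path from $u$ begins with $y$. It then almost surely factors as $(yx_1y)(yx_2y)\dots$ with nonempty cycles $x_i$. The partial products lie in the finite group, so some value $g$ occurs infinitely often. The factors between these occurrences have value $e$. Since $g^{-1}g=e$, we have $g(p',p)>0$ for some $p'$, and the path is accepting from $p'$. Thus $h$ is positive at some vertex of $C$. Positivity propagates backwards along the edges of $\mathcal{G}$, which proves the claim.

Consequently $h(s,P)>0$ is a $\Pi^0_1$ property, and so is $\prob>0$. By L\'evy's zero--one law, $h(u_n,P_n)$ converges almost surely to the indicator of acceptance. It takes finitely many values. Hence $\prob<1$ iff some finite path of $\Gamma$ from $\sini$ leads to $h(u_n,P_n)=0$. This condition is recursively enumerable.
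\end{proof}

\section{Lower Bounds}

All CTMCs constructed in this section have rate $1$ in every state.

\subsection{Encoding Computations with Positive Probability}

A \emph{tableau system} consists of an alphabet $\Theta\ni\#$, a symbol $\$\notin\Theta$, a regular language $R\subseteq\Theta^*\#\$$ and a relation $W\subseteq\Theta^2$. A word $c_1\dots c_\ell\in R$ has \emph{width} $n$ if its first $\#$ is $c_n$. It is a \emph{tableau} if $(c_i,c_{i+n})\in W$ whenever $i+n<\ell$.

We use the usual encoding of a nondeterministic Turing machine $\mathcal{N}$ with a single one-way infinite tape. We assume that $\mathcal{N}$ first scans its end-marked input deterministically. The rows of a tableau are configurations, each followed by $\#$. Every cell is annotated with the transition about to be taken and with whether the head moves to that cell. The language $R$ checks the annotations within each row, that the first row is initial, that the last row is the first accepting one, and that the head visits the last cell in some row. The relation $W$ checks the update of one cell and pairs $\#$ only with $\#$.

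Let $\hat z$ be the annotated input $z$. The tableaux beginning with $\hat z$ are in bijection with the accepting computations on $z$. A computation with $t$ configurations on $n-1$ cells has width $n$ and length $tn+1$.

\begin{definition}
An \emph{attempt} is a timed word $(c_1,t_1)\dots(c_\ell,t_\ell)$ in which $\$$ occurs exactly once, at the end. Let $f(i)$ be the least $j$ with $\tau_j>\tau_i+1$, or $\infty$ if there is none. The attempt is \emph{valid} if $c_1\dots c_\ell$ is a tableau of some width $n$ and
\begin{equation}\label{eq:timing}
f(i)=i+n\qquad\text{for all }1\le i\le\ell-n\,.
\end{equation}
A \emph{checker} is an NTA with a location $\hub$ that has the following property for every starting valuation. Runs from $\hub$ on an attempt do not enter $\hub$ before the last letter, complete runs end in $\hub$, and a complete run exists iff the attempt is invalid.
\end{definition}

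\begin{lemma}\label{lem:checker}
Every tableau system has a two-clock checker. For independent delays of rate $1$, condition~\eqref{eq:timing} has probability $v(n,\ell)\ge(en)^{-2\ell}$.
\end{lemma}
\begin{proof}
Validity is equivalent to the conjunction of three conditions:
\begin{itemize}\itemsep0pt
\item[(a)] $c_1\dots c_\ell\in R$;
\item[(b)] $f(1)$ is the position just after the first $\#$;
\item[(c)] if $f(i)<\ell$, then $(c_i,c_{f(i)})\in W$ and $f(i+1)=f(i)+1$.
\end{itemize}
They imply validity by induction on $i$. For the converse, note that $f$ is monotone, so~\eqref{eq:timing} gives $f(i)\ge\ell$ for $i\ge\ell-n$.

The checker guesses which condition fails, and moves to $\hub$ on $\$$ if it has confirmed the failure. Condition (a) needs no clock, and (b) needs one. For (c), it guesses $i$, stores $c_i$, resets $x$ at position $i$ and resets $y$ at position $i+1$. Then $j=f(i)$ is the first later position at which $x>1$, and there it compares $c_i$ with $c_j$. Finally, $f(i+1)=j+1$ iff $\tau_j-\tau_{i+1}\le1<\tau_{j+1}-\tau_{i+1}$, which is tested with $y$.

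Suppose that all delays lie in $(1/n,\,1/n+1/n^2)$. Then any $n$ of them have sum above $1$ and any $n-1$ have sum below $1$, so~\eqref{eq:timing} holds. Each delay lies in this interval with probability at least $e^{-2}n^{-2}$.
\end{proof}

Let $\mathcal{M}_z$ be the CTMC that emits $\hat z$, continues with uniform symbols from $\Theta\cup\{\$\}$ until it emits $\$$, and then starts again. Its attempts are independent, and each is valid with probability
\begin{equation}\label{eq:nu}
\nu=\sum_c(|\Theta|+1)^{|\hat z|-\ell(c)}\,v(n(c),\ell(c))\,,
\end{equation}
where $c$ ranges over the tableaux beginning with $\hat z$, of width $n(c)$ and length $\ell(c)$.

\subsection{Limits of Computability}

\begin{theorem}\label{thm:undec}
\leavevmode
\begin{enumerate}\itemsep0pt
\item There is a fixed two-clock B\"uchi NTA for which deciding $\prob=1$ is $\Pi^0_1$-hard, even on CTMCs with $\prob\in\{0,1\}$. So no algorithm approximates $\prob$ with error below $\frac12$, and both $\prob>0$ and $\prob=1$ are $\Pi^0_1$-complete under B\"uchi acceptance.
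\item Under finite acceptance, $\prob=1$ is $\Pi^0_1$-complete for a fixed two-clock NTA.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal{N}$ be a universal machine. By~\eqref{eq:nu}, $\nu>0$ iff $\mathcal{N}$ accepts $z$. For (1), take the checker with $\hub$ as its initial and only final location. It accepts a sequence of attempts iff all of them are invalid. On $\mathcal{M}_z$ this has probability $1$ if $\nu=0$, and probability $0$ otherwise. For (2), let the checker move on $\$$ to an absorbing final location instead. Then $\prob=1-\nu$. The upper bounds are Theorem~\ref{thm:pi}.
\end{proof}

\begin{remark}
The automaton in (2) guesses only a condition and a position. So it has finitely many accepting runs on each word. The uniform bound $d$ in Theorem~\ref{thm:classes} therefore cannot be weakened to finiteness.
\end{remark}

The next proof makes the channel encoding of~\cite{ADOW,LW} robust by adding an alternating bit.

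\begin{proposition}\label{prop:lossy}
For one-clock B\"uchi NTA, no primitive recursive algorithm distinguishes $\prob=0$ from $\prob=1$.
\end{proposition}
\begin{proof}
A lossy channel system with one channel is a finite graph whose edges send or receive messages. A path is \emph{executable} if there is an order-preserving injection from its receives to earlier sends of the same message. Whether an executable path joins two given nodes is not decidable in primitive recursive time~\cite{Sch}.

The symbols of an attempt before $\$$ are now edges, each carrying a bit. Call the attempt valid if:
\begin{itemize}\itemsep0pt
\item the edges, read backwards, form a path between the given nodes;
\item consecutive receives carry different bits;
\item for each receive at position $i$, the first send after time $\tau_i+1$ exists and has the same message and bit.
\end{itemize}
A checker needs only one clock. In a valid attempt the map from receives to sends is monotone, and it separates consecutive receives. So it is injective, and the path is executable.

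Conversely, reverse an executable path, and let $\phi$ be its injection, so that $\phi(i)>i$. Give the receives alternating bits and copy them along $\phi$. Choose increasing time stamps from left to right: put $\tau_{\phi(i)}=\tau_i+1$, and place every other letter before all pending deadlines $\tau_i+1$. This is possible because $\phi$ preserves order. Stretching time by a factor slightly above $1$ gives $\tau_{\phi(i)-1}<\tau_i+1<\tau_{\phi(i)}$ for all receives. These strict inequalities imply validity, and they have positive probability.

Let the CTMC start with $\$$ and then emit uniform symbols. As in Theorem~\ref{thm:undec}(1), $\prob=0$ if an executable path exists, and $\prob=1$ otherwise.
\end{proof}

\subsection{The Complexity of Approximation}

We finally show that the counting in Theorem~\ref{thm:count} is unavoidable. Consider the following promise problems.
\begin{itemize}\itemsep0pt
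\item \textsc{Gap}: given a CTMC with rates at most $1$ and an NTA with finite acceptance, distinguish $\prob\ge\frac45$ from $\prob\le\frac15$.
\item \textsc{Ratio}: given a Boolean circuit with outputs in $\{0,1,\bot\}$, let $n_b$ be the number of inputs with output $b$. Distinguish $n_1>2n_0$ from $n_0>2n_1$.
\item \textsc{SuccinctRatio}: the same, for a circuit whose gates are described by another circuit~\cite{PY}.
\end{itemize}
\textsc{Ratio} is complete for the promise version of $\mathrm{BPP}_{\mathrm{path}}$~\cite{HHT}, and \textsc{SuccinctRatio} is its exponential-time analogue. They are NP-hard and NEXP-hard, respectively: reduce from (succinct) satisfiability by arranging that $n_0=1$ and that $n_1$ is three times the number of satisfying assignments. Reductions below are polynomial-time Turing reductions that are correct however the oracle answers outside its promise.

\begin{theorem}\label{thm:complexity}
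\leavevmode
\begin{enumerate}\itemsep0pt
\item For NTA with unary constants, \textsc{Gap} is equivalent to \textsc{SuccinctRatio}. With binary constants, \textsc{SuccinctRatio} reduces to \textsc{Gap} for two clocks.
\item For every fixed NTA, \textsc{Gap} reduces to \textsc{Ratio}. For some fixed one-clock NTA, the two problems are equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Apply Theorem~\ref{thm:count} with $\epsilon=\frac1{10}$, and view the algorithm as a circuit whose inputs are its coins. Here $\Lambda\le T+1$. So the running time is exponential for unary constants, and the circuit then has a succinct description computable in polynomial time. For a fixed NTA the running time is polynomial.

\emph{From counts to probabilities.} Let $\mathcal{C}$ be an instance of size $N$. Put $r=N$ for \textsc{Ratio} and $r=2^N$ for \textsc{SuccinctRatio}. In each case fix a machine $\mathcal{N}$ that, on input $z_b=(\mathcal{C},b)$, guesses $r$ inputs of the circuit and accepts iff all of them have output $b$. We let it evaluate the circuit obliviously, so that its head movements depend only on $\mathcal{C}$. Then $z_b$ has $n_b^r$ tableaux, all of the same width $n$ and length $\ell$, and $n,\ell$ do not depend on $b$. The length is polynomial in $N$ for \textsc{Ratio} and exponential for \textsc{SuccinctRatio}. By~\eqref{eq:nu} and Lemma~\ref{lem:checker}, an attempt of $\mathcal{M}_{z_b}$ is valid with probability
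\[
\nu_b=n_b^r\,\omega\,,\qquad\text{where }\omega\ge2^{-O(\ell\log\ell)}\text{ does not depend on }b\,.
\]
It remains to compare $\nu_0$ and $\nu_1$.

\emph{A race.} Before every attempt, let the CTMC emit an independent \emph{lottery}. This is a word over new symbols $\star,\diamond$, which is won with some probability $\alpha>0$. The automaton starts in $\hub$. During a lottery it may wait in $\hub$, or it may branch to a test that reaches $F$ iff the lottery is won. So it accepts iff a lottery is won before the first valid attempt, and
\[
\prob=\sum_{i\ge0}(1-\alpha)^i(1-\nu_b)^i\,\alpha=\frac{\alpha}{\alpha+\nu_b-\alpha\nu_b}\,.
\]
This is at least $\frac45$ if $\alpha\ge4\nu_b$, and at most $\frac15$ if $5\alpha\le\nu_b$. Hence the oracle's answer ``high'' implies $\nu_b<5\alpha$, and its answer ``low'' implies $\nu_b>\alpha/4$.

From an upper bound on $\ell$, compute $J$ with $5\cdot2^{-J-1}\le\omega$. It is polynomial in $N$ for \textsc{Ratio} and exponential for \textsc{SuccinctRatio}. Below we construct lotteries of polynomial size with $\alpha=\theta^{j+1}$ for $1\le j\le J$, where $\theta\le\frac12$ does not depend on $j$ or $b$. Declare the answer at $j=0$ to be high.

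If the answer at $J$ is high, then $\nu_b<\omega$, so $\nu_b=0$, and we put $j_b=J$. Otherwise binary search finds $j_b<J$ with a high answer at $j_b$ and a low answer at $j_b+1$. Then
\[
\theta^{j_b+2}/4<\nu_b\le5\,\theta^{j_b}\,.
\]
The larger of $\nu_0,\nu_1$ exceeds $2^r$ times the smaller. In each construction below, $2^r\ge20\,\theta^{-2}$ for all but finitely many instances. So the larger one receives the strictly smaller index $j_b$, which decides the instance.

\emph{Two clocks and binary constants.} The lottery is a single $\star$, and it is won if its delay exceeds $j+1$. This delay is measured by resetting $x$ on every $\$$. Here $\theta=e^{-1}$.

\emph{Unary constants.} Choose $\kappa=N^{O(1)}$ with $2^{\kappa-1}\ge J$, and add clocks $y_1,\dots,y_\kappa$. The lottery is $\star$ followed by a random number of symbols $\diamond$, each further one appearing with probability $\frac12$. Using $x$, the test requires every $\diamond$ that it reads to have its delay in $(\kappa,\kappa+1)$. It groups these letters into sweeps of $\kappa$ letters, numbered $0,1,2,\dots$. The $i$-th letter of a sweep resets $y_i$ iff $i$ divides the sweep number.

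After sweep $0$, the automaton can do this without storing the sweep number. At the $i$-th letter, $y_i$ lies in $(a\kappa^2,\,a\kappa^2+a\kappa)$, where $a\in\{1,\dots,i\}$ is congruent to the sweep number modulo $i$. These intervals are disjoint, so a guard reveals $a$. The test succeeds at the end of a sweep, other than sweep $0$, in which $a\equiv j\pmod i$ for every $i$. Since $\mathrm{lcm}(1,\dots,\kappa)\ge2^{\kappa-1}$~\cite{Far}, the first such sweep has number $j$. Thus $\alpha=\theta^{j+1}$ with
\[
\theta=\bigl((e^{-\kappa}-e^{-\kappa-1})/2\bigr)^{\kappa}=2^{-O(\kappa^2)}\,.
\]
The test has size polynomial in $\kappa$, and its constants are at most $2\kappa^3$. This proves (1).

\emph{A fixed one-clock automaton.} For \textsc{Ratio}, the lottery is $\star$, followed by $\diamond$ with probability $2^{-j-1}$. It is won if $\diamond$ appears, so $\theta=\frac12$.

To save the second clock, note that $n$ and $\ell$ are now computable in polynomial time. Let each attempt consist of $\hat z_b$, uniform symbols from $\Theta$ up to position $\ell-1$, and $\$$. The CTMC tags position $i$ with the parities of $i$ and $i+n$, and with whether $i=n$ and whether $i\le\ell-n$. Add to (a) that the first $\#$ is at position $n$, and replace (c) by:
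\begin{itemize}
\item[(c$'$)] if $i\le\ell-n$, then $f(i)\le\ell$ and $f(i)\equiv i+n\pmod2$, and moreover $(c_i,c_{f(i)})\in W$ unless $f(i)=\ell$.
\end{itemize}
The parities make $f$ strictly increasing on $\{1,\dots,\ell-n\}$, and its values there lie in $\{n+1,\dots,\ell\}$. So $f(i)=i+n$, and the new conditions again express validity. Their failure is checked by a fixed automaton with one clock. We still have $\nu_b=n_b^r\,\omega$, with a new $\omega$ that is no smaller than the old one. This proves (2).
\end{proof}

\section{Conclusion and Future Work}

Under finite acceptance, the probability that an NTA accepts a CTMC-path can always be approximated. Under B\"uchi acceptance this fails with two clocks, and it holds with one clock or with a given bound on the ambiguity. In particular, the effective reduction from $\omega$-regular to finite acceptance that is available for DTA~\cite{CHKM} has no counterpart for NTA.

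We leave two complexity questions open. With binary constants, approximation under finite acceptance is NEXP-hard and possible in exponential space, and its exact complexity is unknown. For unambiguous automata, Theorem~\ref{thm:classes} is only a computability result, and it would be useful to have an efficient method like the untimed one in~\cite{BKKMW}.

\begin{thebibliography}{99}\itemsep0pt

\bibitem{ABM} P.~A. Abdulla, N.~Ben Henda, and R.~Mayr. Decisive Markov chains. \emph{Logical Methods in Computer Science}, 3(4), 2007.

\bibitem{ADOW} P.~A. Abdulla, J.~Deneux, J.~Ouaknine, and J.~Worrell. Decidability and complexity results for timed automata via channel machines. In \emph{ICALP}, 2005.

\bibitem{AD} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theor. Comput. Sci.}, 126(2):183--235, 1994.

\bibitem{BHHK} C.~Baier, B.~R. Haverkort, H.~Hermanns, and J.-P. Katoen. Model-checking algorithms for continuous-time Markov chains. \emph{IEEE Trans. Software Eng.}, 29(6):524--541, 2003.

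\bibitem{BK} C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{BKKMW} C.~Baier, S.~Kiefer, J.~Klein, D.~M\"uller, and J.~Worrell. Markov chains and unambiguous automata. arXiv:1605.00950.

\bibitem{BCHKM} B.~Barbot, T.~Chen, T.~Han, J.-P. Katoen, and A.~Mereacre. Efficient CTMC model checking of linear real-time objectives. In \emph{TACAS}, 2011.

\bibitem{BBBC} N.~Bertrand, P.~Bouyer, T.~Brihaye, and P.~Carlier. When are stochastic transition systems tameable? arXiv:1703.04806.

\bibitem{STA} N.~Bertrand, P.~Bouyer, T.~Brihaye, Q.~Menet, C.~Baier, M.~Gr\"o{\ss}er, and M.~Jurdzi\'nski. Stochastic timed automata. \emph{Logical Methods in Computer Science}, 10(4), 2014.

\bibitem{BKM} M.~Boja\'nczyk, B.~Klin, and J.~Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. In \emph{LICS}, 2021. arXiv:2104.02438.

\bibitem{BCP} A.~Borodin, S.~Cook, and N.~Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. \emph{Information and Control}, 58:113--136, 1983.

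\bibitem{BKKKR} T.~Br\'azdil, J.~Kr\v{c}\'al, J.~K\v{r}et\'insk\'y, A.~Ku\v{c}era, and V.~\v{R}eh\'ak. Measuring performance of continuous-time stochastic processes using timed automata. In \emph{HSCC}, 2011.

\bibitem{CDKM} T.~Chen, M.~Diciolla, M.~Kwiatkowska, and A.~Mereacre. Time-bounded verification of CTMCs against real-time specifications. In \emph{FORMATS}, 2011.

\bibitem{CHKM} T.~Chen, T.~Han, J.-P. Katoen, and A.~Mereacre. Model checking of continuous-time Markov chains against timed automata specifications. \emph{Logical Methods in Computer Science}, 7(1), 2011.

\bibitem{CY} C.~Courcoubetis and M.~Yannakakis. The complexity of probabilistic verification. \emph{J. ACM}, 42(4):857--907, 1995.

\bibitem{DHS} S.~Donatelli, S.~Haddad, and J.~Sproston. Model checking timed and stochastic properties with $\mathrm{CSL}^{\mathrm{TA}}$. \emph{IEEE Trans. Software Eng.}, 35(2):224--240, 2009.

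\bibitem{Far} B.~Farhi. An identity involving the least common multiple of binomial coefficients and its application. \emph{Amer. Math. Monthly}, 116(9):836--839, 2009.

\bibitem{FKLXZ} Y.~Feng, J.-P. Katoen, H.~Li, B.~Xia, and N.~Zhan. Monitoring CTMCs by multi-clock timed automata. In \emph{CAV}, 2018.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 2nd edition, 1998.

\bibitem{Fu} H.~Fu. Approximating acceptance probabilities of CTMC-paths on multi-clock deterministic timed automata. In \emph{HSCC}, 2013. arXiv:1210.4787.

\bibitem{FLLZ} H.~Fu, Y.~Li, J.~Li, and L.~Zhang. Verifying probabilistic timed automata against omega-regular dense-time properties. arXiv:1712.00275.

\bibitem{HHT} Y.~Han, L.~A. Hemaspaandra, and T.~Thierauf. Threshold computation and cryptographic security. \emph{SIAM J. Comput.}, 26(1):59--78, 1997.

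\bibitem{HR} T.~A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In \emph{HSCC}, 2000.

\bibitem{LW} S.~Lasota and I.~Walukiewicz. Alternating timed automata. \emph{ACM Trans. Comput. Log.}, 9(2), 2008. Numbering as in arXiv:cs/0512031.

\bibitem{McN} R.~McNaughton. Testing and generating infinite sequences by a finite automaton. \emph{Information and Control}, 9(5):521--530, 1966.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of graphs. \emph{Information and Control}, 71(3):181--185, 1986.

\bibitem{Sch} Ph.~Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. \emph{Inf. Process. Lett.}, 83(5):251--261, 2002.

\end{thebibliography}

\end{document}
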